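# Strongly Convergent Approximate Proximal Point Algorithms with a Fixed Relative Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximate proximal point algorithm for a maximal monotone operator that has a zero in a Hilbert space. Each subproblem is solved only to a fixed relative accuracy $\eta<1$, and the errors need not be summable. Let $\beta_k$ be the proximal parameters, $S_n=\sum_{k<n}\beta_k$, and $R$ the distance from the starting point to the solution set. We construct a correction step that yields strong convergence to the nearest solution whenever $S_n\to\infty$. If $\beta_k$ has order $(k+1)^\gamma$ with $\gamma>-1$, a correction step with memory gives strong convergence and a residual $O(R/S_{k+1})$ at every iteration $k$. If $S_n\to\infty$ and $\beta_k/S_{k+1}\to0$, another correction step gives strong convergence and the bound $(1+o(1))\sqrt{(1+\eta)/(1-\eta)}\,R/S_n$ for the smallest of the first $n$ residuals. In infinite dimensions, no deterministic correction step can improve the condition $S_n\to\infty$, the order, or this constant.

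## 1. Introduction

Consider a maximal monotone operator $T:H\to2^H$ on a real Hilbert space and the problem of finding $x$ with
$$0\in T(x).\tag{1.1}$$
Convex programs and monotone variational inequalities both take this form. The proximal point algorithm of Martinet [2] and Rockafellar [3] replaces (1.1) by a sequence of regularized subproblems. In the approximate version studied here, the current iterate $u^k$ and a parameter $\beta_k>0$ produce a point $\tilde u^k$ and an error $e^k$ with
$$u^k+e^k\in\tilde u^k+\beta_kT(\tilde u^k),\qquad \|e^k\|\le\eta\|u^k-\tilde u^k\|,\tag{1.2}$$
where $0\le\eta<1$. Put $d^k=u^k-\tilde u^k+e^k$. The computable vector $v^k=d^k/\beta_k\in T(\tilde u^k)$ is the *residual*. A correction step then selects $u^{k+1}$.

Even the exact algorithm can fail to converge strongly [4]. A standard remedy is Halpern's anchoring [5–8]. Huang, Liu and Gao [1] combined (1.2) with the correction
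$$u^{k+1}=\lambda_ku+\delta_kP_\Omega(u^k-\alpha_kd^k)+\gamma_k\tilde u^k,\qquad \alpha_k=\frac{\langle u^k-\tilde u^k,d^k\rangle}{\|d^k\|^2},\tag{1.3}$$
where $u$ is the anchor, $\Omega$ is a closed convex set, and the combination is convex. They proved strong convergence to the zero nearest to $u$ when $\lambda_k\to0$, $\sum\lambda_k=\infty$, $\sum\delta_k<\infty$, $\beta_k\to\infty$ and $\sum\|e^k\|<\infty$. They gave no rate. Solodov and Svaiter, who introduced projection corrections for relative errors [9], had obtained strong convergence without summability when $\inf\beta_k>0$, by projecting onto two half-spaces [10].

Later work concerns the size of the residual. For exact subproblems and constant $\beta_k$, Kim [11] and Lieder [12] obtained an $O(1/k)$ bound, and Park and Ryu [13] proved it exactly optimal. The inexact versions in [14, 15] require increasing accuracy. Yang et al. [14] use absolute tolerances $O(k^{-a})$ with $a>3/2$, and Alacaoglu, Kim and Wright [15] use relative tolerances of order $1/(\sqrt k\log k)$. Jiang and Yoon [16] allow a fixed tolerance, but they measure the error against the distance to an additional extrapolated point, a condition that (1.2) does not imply. For criteria of the type (1.2), the standard best-iterate rate is $O(k^{-1/2})$ [17]. Alves, Monteiro and Svaiter [18] reach $1/k$ up to a logarithm by imposing the criterion on regularized operators.

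This paper keeps the subproblem (1.2), assumes nothing further about the errors, and redesigns the correction step. Write $S_n=\sum_{k<n}\beta_k$ and $R=\operatorname{dist}(u,T^{-1}0)$. We prove the following.

1. If $\beta_k$ has order $(k+1)^\gamma$ with $\gamma>-1$, a strongly convergent method started at $u$ satisfies $\|v^k\|=O(R/S_{k+1})$ at **every** iteration (Theorem 3.5).
2. The single condition $\sum\beta_k=\infty$ suffices for strong convergence (Theorem 3.7).
3. If also $\beta_k/S_{k+1}\to0$, a strongly convergent method started at $u$ satisfies
$$\min_{k<n}\|v^k\|\le(1+o(1))\sqrt{\frac{1+\eta}{1-\eta}}\;\frac R{S_n},$$
uniformly over operators and errors (Theorem 3.11).
4. In infinite dimensions, the order in 1, the condition in 2 and the constant in 3 are optimal among all deterministic correction steps (Theorem 5.1).

Statements 1 and 3 concern different methods. Neither method needs $R$ or the final number of iterations.

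Several techniques are borrowed. The proof of 1 combines couplings of averaging weights, as in [19], with the propagation of a concave modulus of continuity, as in [20]. The proof of 3 uses the anchored differential equation of [21], Kruzhkov's doubling of variables [22], and a variant of recursive regularization [23]. The lower bound builds on the resisting-oracle construction of [13].

Section 2 collects basic facts, and Section 3 presents and analyzes the algorithms. Section 4 gives applications, Section 5 gives the worst-case examples, and Section 6 concludes. Throughout, $Z=T^{-1}0$ is nonempty, $z=P_Zu$ and $\sigma=\sqrt{1-\eta^2}$.

## 2. Preliminaries

**Definition 2.1.** For $A>0$, the resolvent of $T$ is $J_A=(I+AT)^{-1}$, and its Yosida approximation is $T_A=(I-J_A)/A$.

**Lemma 2.2** (see [24]). *The maps $J_A$ and $I-J_A$ are everywhere defined and nonexpansive, $T_Ac\in T(J_Ac)$ for all $c$, and $J_Au\to z$ as $A\to\infty$. If $q_n\in T(p_n)$, $p_n\rightharpoonup p$ and $q_n\to0$, then $p\in Z$.*

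Put $w^k=u^k-\tilde u^k$ and $s_k=\alpha_k\beta_k=\langle v^k,w^k\rangle/\|v^k\|^2$, with $s_k=\beta_k$ if $v^k=0$. Thus $s_kv^k=\alpha_kd^k$.

**Lemma 2.3.** *The error criterion in (1.2) is equivalent to $\Phi_k(v^k,w^k)\ge0$, where*
$$\Phi_k(v,w)=2\beta_k\langle v,w\rangle-\beta_k^2\|v\|^2-\sigma^2\|w\|^2.$$
*It implies*
$$\frac{\beta_k}{1+\eta}\le s_k\le\frac{\beta_k}{1-\eta},\qquad \sigma\|w^k\|\le s_k\|v^k\|\le\|u^k-z\|.\tag{2.1}$$

*Proof.* Squaring $\|\beta_kv^k-w^k\|\le\eta\|w^k\|$ gives the equivalence. If $v^k=0$, then $w^k=0$. Otherwise $\|w^k\|\ge|s_k|\|v^k\|$, so $2\beta_ks_k-\beta_k^2-\sigma^2s_k^2\ge0$. The roots of this quadratic are $\beta_k/(1\pm\eta)$. The arithmetic–geometric mean inequality gives $\langle v^k,w^k\rangle\ge\sigma\|v^k\|\|w^k\|$. Finally, monotonicity gives $\langle v^k,w^k\rangle\le\langle v^k,u^k-z\rangle$. ∎

In particular, $u^k\to z$ implies $\tilde u^k\to z$. For $c\in H$ and $A,t>0$, define the corrected point with anchor $c$ by
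$$U_k(c,A,t)=\frac{t\,c+A(u^k-tv^k)}{A+t}.$$
The next lemma follows by expansion.

**Lemma 2.4.** *For every $x\in H$,*
$$\|u^k-tv^k-x\|^2=\|u^k-x\|^2-2t\langle v^k,\tilde u^k-x\rangle-t(2s_k-t)\|v^k\|^2.\tag{2.2}$$
*Hence $\|u^k-tv^k-z\|\le\|u^k-z\|$ for $0<t\le2s_k$. Moreover, if $p=J_Ac$ and $q=T_Ac$, then*
$$(1+t/A)\,(U_k(c,A,t)-p)=u^k-p-t(v^k-q).\tag{2.3}$$

## 3. The Algorithms and Convergence Analysis

### 3.1. A correction step with memory

In this subsection we assume that, for some $D\ge1$ and $\gamma>-1$,
$$D^{-1}(k+1)^\gamma\le\beta_k\le D(k+1)^\gamma\qquad(k\ge0).\tag{3.1}$$
The letter $C$ denotes constants that depend only on $\eta,D,\gamma$.

**Algorithm 3.1.** Choose positive integers $\mu$ and $K$. Put
$$A_n=\mu(n\mu^2)^\gamma,\qquad\lambda_n=\min\{1,K/n\},\qquad\pi_\ell=(\ell+1)^{-3/2}-(\ell+2)^{-3/2}.$$
Set $u^k=u$ for $k<\mu^2$, $c^1=u$, and $\hat c^j=u$ for $j\le0$. For $n=1,2,\dots$, let $I_n=\{n\mu^2,\dots,(n+1)\mu^2-1\}$ and perform two steps.

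*Step 1.* Set $u^{n\mu^2}=c^n$. For each $k\in I_n$, solve (1.2). If $k+1\in I_n$, set $u^{k+1}=U_k(c^n,A_n,s_k)$.

*Step 2.* Let $\operatorname{av}_n$ denote the average over $k\in I_n$ with weights proportional to $s_k$. Set
$$\bar v^n=\operatorname{av}_nv^k,\qquad\hat c^n=c^n-A_n\bar v^n,\qquad c^{n+1}=\lambda_nu+(1-\lambda_n)\sum_{\ell\ge0}\pi_\ell\,\hat c^{\,n-\ell}.\tag{3.2}$$

**Remark 3.2.** Step 1 has the form (1.3) with $\Omega=H$, $\gamma_k=0$ and anchor $c^n$. Step 2 is a Halpern step applied to an average of all earlier outputs.

Some change to the scheme of [1] is necessary, because summability cannot simply be deleted from its theorem. Let $T$ be the normal cone of $\mathbb R\times\{0\}$ in $\mathbb R^2$. In (1.3), take $u^0=u=(0,1)$, $\lambda_k=1/(k+2)$, $\delta_k=0$ and $e^k=(\eta/(k+1),0)$ with $\eta>0$. Then (1.2) holds, but $u^k=(\eta k,1)/(k+1)\to(\eta,0)\ne z$.

The weights $\pi_\ell$ decrease, sum to one and have a finite first moment. They also satisfy
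$$\sum_{h\le\ell<2h}\pi_\ell\ge\frac{h^{-3/2}}7,\qquad\sum_{\ell<n}\frac{\pi_\ell}{n-\ell}\le\frac1n+\frac C{n^2},\qquad\sum_{\ell<n}\frac{\pi_\ell}{(n-\ell)^2}\le\frac C{n^2}.\tag{3.3}$$
The first sum telescopes. For the other two, split at $\ell=n/2$ and use $\pi_\ell\le\frac32(\ell+1)^{-5/2}$ and $\frac1{n-\ell}=\frac1n+\frac{\ell}{n(n-\ell)}$.

Put $p^n=J_{A_n}c^n$ and $r_n=\|c^n-p^n\|$.

**Lemma 3.3.** *For $k\in I_n$ we have $\beta_k\|v^k\|\le Cr_n$. Moreover,*
$$\|\hat c^n-p^n\|+\|\operatorname{av}_n\tilde u^k-\hat c^n\|\le\frac{Cr_n}{\sqrt\mu},\qquad A_n\operatorname{av}_n\langle v^k,\tilde u^k-\hat c^n\rangle\le\frac{Cr_n^2}{\sqrt\mu}.\tag{3.4}$$

*Proof.* Drop the index $n$, and put $q=T_Ac$ and $x^{k+1}=U_k(c,A,s_k)$. By (2.1) and (3.1), $s_k$ is comparable to $A/\mu$. The averaging weights are therefore comparable to $\mu^{-2}$, and $\sum s_k^2\|q\|^2\le Cr^2$.

By (2.1) and Young's inequality,
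$$\begin{aligned}-2s_k\langle v^k-q,w^k\rangle+s_k^2\|v^k-q\|^2&=-s_k^2\|v^k\|^2+2s_k\langle q,w^k-s_kv^k\rangle+s_k^2\|q\|^2\\&\le-\tfrac12s_k^2\|v^k\|^2+Cs_k^2\|q\|^2.\end{aligned}$$
Squaring (2.3) now gives
$$\Big(1+\frac{2s_k}A\Big)\|x^{k+1}-p\|^2+2s_k\langle v^k-q,\tilde u^k-p\rangle+\tfrac12s_k^2\|v^k\|^2\le\|u^k-p\|^2+Cs_k^2\|q\|^2.$$
Each term on the left is nonnegative. Summation yields $\|x^{k+1}-p\|\le Cr$ and
$$\sum s_k^2\|v^k\|^2\le Cr^2,\qquad\sum\|x^{k+1}-p\|^2\le C\mu r^2,\qquad A\operatorname{av}\langle v^k-q,\tilde u^k-p\rangle\le\frac{Cr^2}\mu.$$
The first bound gives $\beta_k\|v^k\|\le Cr$. The first two, with (2.1), give $\operatorname{av}\|\tilde u^k-p\|^2\le Cr^2/\mu$.

Summing (2.3) itself, we obtain
$$\hat c-p=A(q-\bar v)=\operatorname{av}(x^{k+1}-p)+\frac{A}{\sum s_k}\,\big(x^{(n+1)\mu^2}-c\big).$$
This vector has norm at most $Cr/\sqrt\mu$, which proves the first part of (3.4). The second part follows from
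$$\operatorname{av}\langle v^k,\tilde u^k-\hat c\rangle=\operatorname{av}\langle v^k-q,\tilde u^k-p\rangle+\langle q,\operatorname{av}\tilde u^k-p\rangle+\langle\bar v,p-\hat c\rangle.\qquad∎$$

**Lemma 3.4.** *If $j/2\le i<j$ and $X=\|c^j-c^i\|+C(j-i)r_i/j$, then*
$$\|p^j-p^i\|\le X,\qquad\|\hat c^j-\hat c^i\|^2\le X\|\hat c^j-\hat c^i\|+\frac C{\sqrt\mu}(r_i^2+r_j^2).\tag{3.5}$$
*If $\mu$ is large enough, then $\|\hat c^n-z\|\le\|c^n-z\|$ for all $n\ge1$.*

*Proof.* We have $|A_j/A_i-1|\le C(j-i)/j$. The first inequality then follows from $p^i=J_{A_j}\big(c^i+(A_j-A_i)T_{A_i}c^i\big)$.

Next, average $\langle v^k-v^l,\tilde u^k-\tilde u^l\rangle\ge0$ over $k\in I_j$ and $l\in I_i$, writing
$$\tilde u^k-\tilde u^l=(\hat c^j-\hat c^i)+(\tilde u^k-\hat c^j)-(\tilde u^l-\hat c^i).$$
Since $A_n\|\bar v^n\|\le Cr_n$, (3.4) gives
$$A_j\langle\bar v^j-\bar v^i,\hat c^j-\hat c^i\rangle\ge-C\mu^{-1/2}(r_i^2+r_j^2).$$
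The second inequality follows on taking the inner product of $\hat c^j-\hat c^i$ with
$$c^j-c^i=(\hat c^j-\hat c^i)+A_j(\bar v^j-\bar v^i)+(A_j-A_i)\bar v^i.$$

Similarly, averaging $\langle v^k,\tilde u^k-z\rangle\ge0$ gives $\langle c^n-\hat c^n,\hat c^n-z\rangle\ge-Cr_n^2/\sqrt\mu$. For large $\mu$ we also have $\|c^n-\hat c^n\|\ge r_n/2$. Expanding $\|c^n-z\|^2$ proves the last assertion. ∎

**Theorem 3.5.** *Assume (3.1). There are $\mu$, $K$ and $C_*$, depending only on $\eta,D,\gamma$, such that every run of Algorithm 3.1 satisfies*
$$\|v^k\|\le\frac{C_*R}{S_{k+1}}\quad\text{for all }k\ge0,$$
*and both $\{u^k\}$ and $\{\tilde u^k\}$ converge strongly to $z$.*

*Proof.* Take $\mu$ large. By Lemma 3.4, all the points $c^n,\hat c^n,p^n$ lie within distance $R$ of $z$, and $r_n\le R$. By Lemma 2.4, $\|u^k-z\|\le\|c^n-z\|$ for $k\in I_n$. We may assume $R>0$.

Put $\omega(h)=h+\sqrt h$, fix $N\ge2$, and define
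$$\Lambda_0=\max_{1\le i<j\le N}\frac{j\|c^j-c^i\|}{\omega(j-i)},\qquad\Lambda=\max\{\Lambda_0,4KR\}.$$
The constants $C$ below are independent of $\mu$, $K$ and $N$.

*Claim 1. For $j\le N$, we have $r_j\le C\Lambda/j$.*

Let $j\ge2$ and $i=j-1-\ell$. If $i\ge j/2$, then (3.4) and (3.5) give
$$\|\hat c^i-p^j\|\le Cr_i/\sqrt\mu+C\Lambda(\ell+1)/j.$$
If $i<j/2$, then $\|\hat c^i-p^j\|\le2R\le4R(\ell+1)/j$. Insert these bounds in formula (3.2) for $c^j$, and use $2R\lambda_{j-1}\le\Lambda/j$. We obtain
$$jr_j\le C\Lambda+C\mu^{-1/2}\max_{1\le i<j}ir_i.$$
For large $\mu$, the claim follows by induction.

*Claim 2. Put $\Delta_h(j)=\hat c^j-\hat c^{j-h}$. For $1\le j\le N$ and $h\ge1$,*
$$\|\Delta_h(j)\|\le\Lambda\Big(\frac{\omega(h)}j+\frac C{\sqrt\mu\,hj}+\frac{Ch}{j^2}\Big).\tag{3.6}$$

For $h>j/2$, use $\|\Delta_h(j)\|\le2R$. For $h\le j/2$, (3.5) and Claim 1 show that $d=\|\Delta_h(j)\|$ satisfies $d^2\le X'd+Y$, where
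$$X'=\Lambda\omega(h)/j+C\Lambda h/j^2,\qquad Y=C\Lambda^2/(\sqrt\mu\,j^2).$$
Hence $d\le X'+Y/X'$, which gives (3.6).

*Claim 3. For suitable $\mu$ and $K$, we have $\Lambda=4KR$.*

Let $K<n<N$ and $1\le h\le n/2$, and put $M_n=\sum_\ell\pi_\ell\hat c^{n-\ell}$. Since $\Delta_h(j)+\Delta_h(j-h)=\Delta_{2h}(j)$, and $\Delta_h(j)=0$ for $j\le0$,
$$M_n-M_{n-h}=\sum_{\ell<h}\big[(\pi_\ell-\pi_{\ell+h})\Delta_h(n-\ell)+\pi_{\ell+h}\Delta_{2h}(n-\ell)\big]+\sum_{2h\le\ell<n}\pi_\ell\Delta_h(n-\ell).$$
All coefficients are nonnegative. Apply (3.6) to each difference. Since $\omega(2h)=2\omega(h)-(2-\sqrt2)\sqrt h$, the first terms of (3.6) contribute at most $\Lambda$ times
$$\omega(h)\sum_{\ell<n}\frac{\pi_\ell}{n-\ell}-\frac{(2-\sqrt2)\sqrt h}n\sum_{h\le\ell<2h}\pi_\ell.$$
For the remaining terms of (3.6), note that the coefficients attached to the argument $n-\ell$ add up to at most $\pi_\ell$. Thus (3.3) gives
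$$\|M_n-M_{n-h}\|\le\Lambda\Big(\frac{\omega(h)}n+\frac{C\omega(h)}{n^2}-\frac1{12hn}+\frac C{\sqrt\mu\,hn}\Big).$$
Fix $\mu$ so large that the last two terms have a nonpositive sum. This is where the memory absorbs the errors.

By (3.2),
$$c^{n+1}-c^{n+1-h}=(1-\lambda_n)(M_n-M_{n-h})+(\lambda_{n-h}-\lambda_n)(M_{n-h}-u).$$
The last term has norm at most $4KRh/n^2\le\Lambda\omega(h)/n^2$. Consequently
$$\|c^{n+1}-c^{n+1-h}\|\le\Lambda\omega(h)\Big(\frac1n-\frac{K-C}{n^2}\Big)<\frac{\Lambda\omega(h)}{n+1},$$
provided $K\ge C+1$. The final strict bound also holds for $n\le K$, when the difference vanishes, and for $h>n/2$, when its norm is at most $2R$. Hence $\Lambda_0<\Lambda$, which proves the claim.

Since $N$ is arbitrary, $r_n\le CKR/n$ for all $n$. Lemma 3.3 now gives $\beta_k\|v^k\|\le CK\mu^2R/(k+1)$ for $k\ge\mu^2$, and (2.1) gives the same bound for $k<\mu^2$. As $S_{k+1}\le C(k+1)\beta_k$, the rate follows.

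*Claim 4. $c^n\to z$.*

We have $r_n\to0$ and, since $\gamma>-1$, also $r_n/A_n\to0$. By Lemma 2.2, all weak cluster points of $\{c^n\}$ lie in $Z$. Therefore $\limsup\langle u-z,c^n-z\rangle\le0$. With $a_n=\|c^n-z\|^2$, (3.2) gives
$$a_{n+1}\le(1-\lambda_n)\sum_{\ell<n}\pi_\ell a_{n-\ell}+\frac{R^2}{(n+1)^{3/2}}+2\lambda_n\langle u-z,c^{n+1}-z\rangle.$$
Given $\epsilon>0$, choose $n_0>K$ such that the last two terms add up to at most $\lambda_n\epsilon$ for $n\ge n_0$. The bound $a_n\le\epsilon+n_0R^2/n$ holds for $n\le n_0$. It extends to all $n$ by induction, using (3.3) and $K\ge C+1$. Thus $c^n\to z$, and hence $u^k\to z$ and $\tilde u^k\to z$. ∎

### 3.2. General parameters and the sharp constant

We now drop assumption (3.1).

**Algorithm 3.6.** Choose $u^0\in H$, $B_0>0$ and $\rho_k\in[1,2)$. After solving (1.2), set
$$t_k=\rho_ks_k,\qquad B_{k+1}=\sqrt{B_k^2+t_kB_k},\qquad\lambda_k=1-B_k/B_{k+1},$$
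$$u^{k+1}=\lambda_ku+(1-\lambda_k)(u^k-t_kv^k).$$
The *truncated version* uses $B_{k+1}=\min\{\sqrt{B_k^2+t_kB_k},\,B_k+\sqrt{B_k}\}$ instead.

Put $\tau_k=B_{k+1}-B_k$, so that $\tau_k\le t_k/2\le s_k$. Combining (2.2) with the inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ gives, for every $x\in H$,
$$\begin{aligned}B_{k+1}\|u^{k+1}-x\|^2&+2t_kB_k\langle v^k,\tilde u^k-x\rangle+(2-\rho_k)B_ks_k^2\|v^k\|^2\\&\le B_k\|u^k-x\|^2+2\tau_k\langle u-x,u^{k+1}-x\rangle.\end{aligned}\tag{3.7}$$

**Theorem 3.7.** *Let $\sum\beta_k=\infty$. Either version of Algorithm 3.6 converges strongly to $z$ if $\lambda_k/(2-\rho_k)\to0$. This condition always holds for the truncated version with $\rho_k=1$.*

*Proof.* If $\{B_k\}$ were bounded, $\tau_k$ would dominate a positive multiple of $\min\{\beta_k,1\}$, which is not summable. So $B_k\to\infty$. In the truncated version $\lambda_k\le B_k^{-1/2}$, which proves the last statement.

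By Lemmas 2.3 and 2.4, the sequences $u^k$, $\tilde u^k$ and $t_kv^k$ are bounded. Fix $\epsilon>0$. Choose $A$ so large that $p=J_Au$ satisfies
$$\langle u-z,\tilde u^k-z\rangle\le\epsilon+\langle u-p,\tilde u^k-p\rangle\quad\text{for all }k.$$
Monotonicity gives $\langle u-p,\tilde u^k-p\rangle\le A\langle v^k,\tilde u^k-p\rangle$. Hence, for some constant $L$,
$$\langle u-z,u^{k+1}-z\rangle\le\epsilon+A\langle v^k,\tilde u^k-z\rangle+A\langle v^k,z-p\rangle+L(\lambda_k+s_k\|v^k\|).$$

We also have $2\tau_kv^k=u^k-u^{k+1}+o(\tau_k)$. Indeed, at an untruncated step $0\le t_k-2\tau_k\le\lambda_kt_k$, so the discrepancy is $O(\lambda_k)=O(\tau_k/B_{k+1})$. At a truncated step it is $O(1)=O(\tau_k/\sqrt{B_k})$.

Insert these facts in (3.7) with $x=z$. For large $k$, the left side absorbs $2\tau_kA\langle v^k,\tilde u^k-z\rangle$. By Young's inequality, it also absorbs $2L\tau_ks_k\|v^k\|$ at the cost of $L^2\tau_k^2/((2-\rho_k)B_k)=o(\tau_k)$. Therefore
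$$B_{k+1}\|u^{k+1}-z\|^2\le B_k\|u^k-z\|^2+A\langle u^k-u^{k+1},z-p\rangle+(2\epsilon+o(1))\tau_k.$$
Summing and dividing by $B_n$ gives $\limsup\|u^n-z\|^2\le2\epsilon$. ∎

The next lemma is the main estimate behind the sharp constant. In it, $C$ and $C_0$ denote constants bounded by a function of $\eta$ times a fixed power of $1/\delta$.

**Lemma 3.8.** *Run the untruncated Algorithm 3.6 from $u^0=u$. Suppose that $\rho_k\le2-\delta$ and $t_k\le B_k$ for $k<n$, where $\delta\in(0,1]$. Put $Q=(B_0^2+\sum_{k<n}\beta_k^2)^{1/2}$. Then*
$$\big(1-C\sqrt{Q/A}\big)\,B_n\|T_Au^n\|\le R\qquad(0<A\le B_n).\tag{3.8}$$

*Proof.* Translate so that $u=0$. Note that $B_{k+1}\le\sqrt2B_k$ and $\tau_k\le CQ$. For $r\in[B_k,B_{k+1})$, define
$$v(r)=v^k,\qquad y(r)=\tilde u^k,\qquad X(r)=B_ku^k-(r^2-B_k^2)v^k,\qquad x(r)=X(r)/r.$$
Then $X$ extends continuously to $[B_0,B_n]$, $x(B_k)=u^k$, and $x'=-x/r-2v$. The point $X(r)/B_k$ lies on the segment from $u^k$ to $u^k-t_kv^k$, so $\|x(r)\|\le2R$.

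For $B_0\le r\le b\le B_n$, let
$$F(r,b)=rb\|x(b)-x(r)\|^2-(b-r)\int_r^b\|x\|^2.$$
For $r<B_0$, set $X(r)=0$ and $F(r,b)=0$. Direct differentiation gives, almost everywhere in $B_0<r<b$,
$$(\partial_r+\partial_b)F=-4rb\,\langle v(b)-v(r),x(b)-x(r)\rangle.\tag{3.9}$$
Write $Y=Y(b,h)=X(b)-X(b-h)$. If $r=b-h\ge B_0$, then $r(x(b)-x(r))=Y-hx(b)$, so
$$F(b-h,b)\ge\|Y-hx(b)\|^2-h\int_{b-h}^b\|x\|^2.\tag{3.10}$$

Let $a\ge C_0Q$, where $C_0\ge1$ will be taken large. Put $\kappa(h)=a^{-1}e^{-|h|/a}$ and
$$E(b)=\int_0^\infty\kappa(h)F(b-h,b)\,dh,\qquad G(b)=\int_{B_0}^b\kappa(b-r)\,r\,v(r)\,dr,\qquad\Gamma=\max_{[B_0,B_n]}\|G\|.$$

*Claim 1. If $2a\le b\le B_n$, then $E(b)\le C(Q^2\Gamma^2+aQR^2)$.*

Integrate (3.9) along each diagonal, starting from $F(B_0,B_0+h)\le4R^2B_0(B_0+h)$, and then integrate against $\kappa$. By monotonicity, replacing $x$ by $g=x-y$ in the inner product gives an upper bound. Symmetrizing the double integral, we obtain
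$$E(b)\le8aQR^2-4\int_{B_0}^b\langle rg(r),\,m(r)v(r)-\widetilde G(r)\rangle\,dr,\tag{3.11}$$
where
$$m(r)=\int_{B_0}^b\kappa(r-\xi)\,\xi\,d\xi,\qquad\widetilde G(r)=\int_{B_0}^b\kappa(r-\xi)\,\xi\,v(\xi)\,d\xi.$$
Since $rv=G+aG'$, integration by parts gives
$$\widetilde G(r)=2\int_r^b\kappa(\xi-r)G(\xi)\,d\xi+e^{-(b-r)/a}G(b),$$
so $\|\widetilde G\|\le2\Gamma$. Also $|m'|\le m/a$ and $r/(4e)\le m(r)\le2(r+a)$. For the lower bound, take a subinterval of $[B_0,b]$ of length $a$ containing $r$, and integrate over its upper half.

Consider an interval $I=[B_k,\min\{B_{k+1},b\}]$ with $B_k<b$. Put $N_k=B_k\|v^k\|$ and $m_k=\min_Im$. On $I$,
$$rg(r)=rw^k-(r-B_k)u^k-(r^2-B_k^2)v^k,$$
and $r^2-B_k^2\le t_kB_k(r-B_k)/\tau_k$ by convexity. Hence $\|rg\|\le Cs_k(N_k+R)$ and
$$\langle rg,v^k\rangle\ge\frac{s_k}{B_k}\Big[\Big(1-\rho_k\frac{r-B_k}{\tau_k}\Big)N_k^2-2RN_k\Big].$$
For large $C_0$, we have $m\le(1+\delta/4)m_k$ on $I$. The mean of $(r-B_k)/\tau_k$ over $I$ is at most $1/2$. The part of the integral in (3.11) over $I$ is therefore at least
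$$|I|s_k\Big[\frac{m_k}{B_k}\Big(\frac\delta4N_k^2-CRN_k\Big)-C\Gamma(N_k+R)\Big]\ge-C\tau_ks_k\Big[\Gamma^2+R^2\Big(1+\frac a{B_k}\Big)\Big].$$
Finally, $\sum\tau_ks_k\le CQ^2$ and $\sum\tau_ks_k/B_k\le CQ$. To get the second bound, use the first for the terms with $B_k\ge Q$, and use $s_k\le B_k$ for the others. This proves the claim.

*Claim 2. For large $C_0$, we have $\Gamma\le CR$.*

Integration by parts gives $G(b)=-\frac1{2a}\int_0^\infty\kappa(h)Y(b,h)\,dh$. If $b\le2a$, then $\|Y\|\le8aR$, so $\|G(b)\|\le4R$.

If $b\ge2a$, then $\|Y\|^2\le2F(b-h,b)+16R^2h^2$ for all $h\ge0$. This follows from (3.10) when $b-h\ge B_0$, and from $\|Y\|\le2Rb\le4Rh$ otherwise. Thus $4a^2\|G(b)\|^2\le2E(b)+32a^2R^2$. Claim 1 now gives $\Gamma^2\le C(Q/a)^2\Gamma^2+CR^2$, with $C$ independent of $C_0$. The claim follows.

Consequently,
$$E(b)\le CaQR^2\quad(2a\le b\le B_n),\qquad\|X(b)-X(r)\|\le CR(|b-r|+Q).\tag{3.12}$$
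The second bound holds throughout $[B_0,B_n]$. It comes from integrating $X'=-2(G+aG')$ with $a=C_0Q$.

*Claim 3. Inequality (3.8) holds.*

Put $b=B_n$ and $N=b\|T_Au^n\|$. We may assume $N>R$ and $A\ge4C_0^2Q$, since otherwise (3.8) is trivial for large $C$.

Let $0<h\le b/2$, and let $j$ satisfy $b-h\in[B_j,B_{j+1})$. By (3.12), $t_kB_k\|v^k\|\le CRQ$, so $\|w^k\|\le CRQ/b$ for $j\le k<n$. Using (3.12) again, we get
$$\|x(r)-u^n\|+\|y(r)-u^n\|\le CR(h+Q)/b\qquad(B_j\le r<b).\tag{3.13}$$
Sum (3.7) with $x=u^n$ over $j<k<n$, and estimate the partial interval with index $j$ directly. This gives
$$\int_{b-h}^b2r\langle v(r),y(r)-u^n\rangle\,dr\le CR^2(h+Q)^2/b.$$
For $q\in T(p)$, integrate $2r\langle v(r)-q,y(r)-p\rangle\ge0$ over the same interval. We obtain
$$\langle Y,p-u^n\rangle\ge(2bh-h^2)\langle q,u^n-p\rangle-CR\|q\|h(h+Q)-CR^2(h+Q)^2/b.$$
The choices $(p,q)=(z,0)$ and $(p,q)=(J_Au^n,T_Au^n)$ yield, respectively,
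$$\langle Y,u^n\rangle\le R\|Y\|+\frac{CR^2(h+Q)^2}b,\qquad\|Y\|\ge2hN-\frac{CN(h+Q)^2}A.$$
By the first of these, (3.10) and (3.13),
$$F(b-h,b)\ge\|Y\|^2-2hR\|Y\|-CR^2(h+Q)^3/b.$$
The convex function $\xi^2-2hR\xi$ lies above its tangent at $\xi=2hN$, whose slope belongs to $[0,4hN]$. Hence
$$F(b-h,b)\ge4h^2N(N-R)-CN^2(h+Q)^3/A.$$
This also holds for $h>b/2$, because $F\ge-4R^2h^2$ and $A\le b<2h$.

Integrate against $\kappa$ with $a=\sqrt{QA}$, which satisfies $C_0Q\le a\le b/2$. By (3.12),
$$8a^2N(N-R)\le CN^2(aQ+a^3/A).$$
Thus $1-R/N\le C\sqrt{Q/A}$, which is (3.8). ∎

Lemma 3.8 bounds a Yosida approximation. The following procedure turns that bound into a bound on a computed residual.

**Algorithm 3.9** (refinement). Start at an index $k_0$ with $0<\varepsilon\le1/4$, $A_{k_0}=A>0$ and $c_{k_0}=u^{k_0}$. After solving (1.2), set $t_k=\varepsilon s_k/2$, $\theta_k=\varepsilon t_k/(A_k+t_k)$ and
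$$u^{k+1}=U_k(c_k,A_k,t_k),\qquad c_{k+1}=c_k+\theta_k(u^{k+1}-c_k),\qquad A_{k+1}=(1-\theta_k)A_k.$$

**Lemma 3.10.** *The iterates of Algorithm 3.9 satisfy $\|u^k-z\|\le\|u^{k_0}-z\|$. If $S_{k_1}-S_{k_0}>8A/\varepsilon^2$, then*
$$\min_{k_0\le k<k_1}\|v^k\|\le\frac{1+2\varepsilon}{(1-\varepsilon)\sigma}\|T_Au^{k_0}\|.\tag{3.14}$$

*Proof.* The first statement follows from Lemma 2.4 and convexity. Suppose that (3.14) fails. Put
$$p_k=J_{A_k}c_k,\qquad q_k=T_{A_k}c_k,\qquad r_k=\|u^k-p_k\|/A_k,\qquad\nu=\|q_{k_0}\|=r_{k_0}.$$
We show by induction that $r_k\le\nu$ and $\|q_k\|+2\varepsilon r_k\le(1+2\varepsilon)\nu$.

If these bounds hold at $k<k_1$, then $\|q_k\|\le(1-\varepsilon)\sigma\|v^k\|$. Monotonicity and (2.1) give
$$\langle v^k-q_k,u^k-p_k\rangle\ge\langle v^k-q_k,w^k\rangle\ge2t_k\|v^k\|^2\ge\tfrac12t_k\|v^k-q_k\|^2.\tag{3.15}$$
With $\lambda=t_k/(A_k+t_k)$, (2.3) then gives $\|u^{k+1}-p_k\|\le(1-\lambda)\|u^k-p_k\|$. Hence $r'=\|u^{k+1}-p_k\|/A_{k+1}$ satisfies $r_k\ge(1+\lambda-\theta_k)r'$.

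The point $c'=c_k+\theta_k(p_k-c_k)$ equals $p_k+A_{k+1}q_k$. So $J_{A_{k+1}}c'=p_k$ and $T_{A_{k+1}}c'=q_k$. Since $\|c_{k+1}-c'\|=\theta_kA_{k+1}r'$, Lemma 2.2 yields
$$r_{k+1}\le(1+\theta_k)r',\qquad\|q_{k+1}\|\le\|q_k\|+\theta_kr'.$$
Thus $r_k-r_{k+1}\ge(\lambda-2\theta_k)r'\ge\theta_kr'/(2\varepsilon)$, which completes the induction.

By (3.15), $t_k\|v^k\|\le A_kr_k\le A_k\|v^k\|$, so $t_k\le A_k$. It follows that $A_k-A_{k+1}\ge\varepsilon t_k/2\ge\varepsilon^2\beta_k/8$. Summing over $k_0\le k<k_1$ contradicts $A_{k_1}>0$. ∎

**Theorem 3.11.** *Suppose that $\sum\beta_k=\infty$ and $\beta_k/S_{k+1}\to0$. Algorithms 3.6 and 3.9 can be alternated, starting from $u^0=u$, so that $\{u^k\}$ and $\{\tilde u^k\}$ converge strongly to $z$ and*
$$\min_{k<n}\|v^k\|\le(1+\epsilon_n)\sqrt{\frac{1+\eta}{1-\eta}}\;\frac R{S_n}\quad(n\ge1),\qquad\epsilon_n\to0.$$
*The schedule and the sequence $\{\epsilon_n\}$ depend only on $\eta$ and $\{\beta_k\}$.*

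*Proof.* Put $\chi_k=\sup_{n>k}(\sum_{j<n}\beta_j^2)^{1/2}/S_n\le1$. The hypotheses give $\max_{j<n}\beta_j/S_n\to0$, and hence $\chi_k\downarrow0$.

Divide the iterations into cycles. In a cycle beginning at index $k$, let $\varepsilon=1/(4-\ln\chi_k)$. Let $k'>k$ and $k''>k'$ be the least indices with
$$S_{k'}\ge(1+\varepsilon)S_k,\qquad S_{k''}\ge(1+\varepsilon^2)S_{k'}.$$
The cycle has two parts.

- The *main* steps $k,\dots,k'-1$ continue a single run of the untruncated Algorithm 3.6, with $\rho=2-\varepsilon$.
- The steps $k',\dots,k''-1$ run Algorithm 3.9 from $u^{k'}$, with $A=\varepsilon^4S_{k'}/9$.

The next cycle resumes the main run from $u^{k''}:=u^{k'}$. All asymptotic estimates below depend only on $\eta$ and $\{\beta_k\}$.

We have $\chi_k=o(\varepsilon^m)$ for every $m$, and $\beta_j\le\chi_kS_{j+1}$ for $j\ge k$. Therefore $S_{k'}-S_k\sim\varepsilon S_k$ and $S_{k''}-S_{k'}\sim\varepsilon^2S_k$. Let $S'_j$ be the sum of $\beta_i$ over the main indices $i<j$. It follows that $S'_j/S_j\to1$. We can thus choose $B_0$ with $10\beta_j\le(1-\eta)(B_0+S'_j)$ for all $j$.

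Let $B(j)$ be the current value of $B$ in the main run at index $j$. By induction, $B(j)\ge B_0+S'_j/5$ and $t_j\le B(j)$ at each main step. Indeed, the first inequality implies the second by (2.1), and the second implies $\tau_j\ge t_j/(1+\sqrt2)\ge\beta_j/5$.

Within a cycle, we therefore have $\lambda_j=O(\chi_k)=o(\varepsilon)$. By Theorem 3.7, the main iterates converge to $z$. By Lemma 3.10, so do all the iterates.

Next, $\tau_j=(1-o(1))t_j/2\ge(1-o(1))\beta_j/(1+\eta)$ at the main steps. Hence
$$B(k')\ge(1-o(1))\,S_{k'}/(1+\eta).$$
Apply Lemma 3.8 to the main run up to index $k'$, with $\delta=\varepsilon$. This is allowed because $\varepsilon$ does not increase from cycle to cycle and $A\le B(k')$ for large $k$. We have $Q\le(1+B_0/\beta_0)\chi_kS_{k'}$, so $C\sqrt{Q/A}\to0$. Lemma 3.10 now gives
$$\min_{k'\le j<k''}\|v^j\|\le(1+o(1))\,\frac{1+\eta}\sigma\,\frac R{S_{k'}}.$$
For large $n$, use the last completed cycle, for which $S_n/S_{k'}\to1$. The finitely many remaining $n$ are covered by $\|v^0\|\le(1+\eta)R/\beta_0$. Since $(1+\eta)/\sigma=\sqrt{(1+\eta)/(1-\eta)}$, the theorem follows. ∎

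## 4. Applications

We first consider convex programming. Let $f:H\to(-\infty,\infty]$ be proper, closed and convex, with any constraints included in $f$, and take $T=\partial f$. Then $f(\tilde u^k)-f(z)\le\|v^k\|\|\tilde u^k-z\|$, so Theorem 3.5 gives the following result.

**Theorem 4.1.** *Suppose that $f$ has a minimizer and that (3.1) holds. With the parameters of Theorem 3.5, Algorithm 3.1 converges strongly to the minimizer nearest to $u$, and*
$$\operatorname{dist}(0,\partial f(\tilde u^k))\le C_*R/S_{k+1},\qquad f(\tilde u^k)-\min f=o(1/S_{k+1}).$$

Next, let $\Omega$ be closed and convex, and let $\Psi:\Omega\to2^H$. The generalized variational inequality asks for $x^*\in\Omega$ and $\xi^*\in\Psi(x^*)$ with $\langle\xi^*,x-x^*\rangle\ge0$ for all $x\in\Omega$. For $T=\Psi+N_\Omega$, where $N_\Omega$ is the normal cone, the inclusion in (1.2) reads
$$\tilde u^k=P_\Omega(u^k-\beta_k\xi^k+e^k),\qquad\xi^k\in\Psi(\tilde u^k).$$
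Since $v^k-\xi^k\in N_\Omega(\tilde u^k)$, we obtain the following.

**Theorem 4.2.** *Suppose that $\Psi+N_\Omega$ is maximal monotone, that the variational inequality has a solution, and that (3.1) holds. With the parameters of Theorem 3.5, Algorithm 3.1 converges strongly to the solution nearest to $u$. For all $k$ and all $x\in\Omega$,*
$$\langle\xi^k,x-\tilde u^k\rangle\ge-\frac{C_*R}{S_{k+1}}\|x-\tilde u^k\|.$$

Theorems 3.7 and 3.11 apply to both problems under their own conditions on $\{\beta_k\}$.

## 5. Worst-Case Examples

A *deterministic correction rule* chooses each $u^k$ as an arbitrary function of $u$ and the earlier pairs $(\tilde u^j,v^j)$, $j<k$. It may depend on $\eta$ and $\{\beta_k\}$. All the methods above are of this kind.

**Theorem 5.1.** *Let $H$ be infinite dimensional. Fix $u$, $\eta$, $\{\beta_k\}$ and a deterministic correction rule.*

*(i) For each $n\ge1$, there are a maximal monotone $T$ with $0<R<\infty$ and solutions of (1.2) such that $\min_{k<n}\|v^k\|\ge R/(2S_n)$ and*
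$$\min_{k<n}\|v^k\|\ge\Bigg(1-C\sqrt{\frac{\max_{k<n}\beta_k}{S_n}}\Bigg)\sqrt{\frac{1+\eta}{1-\eta}}\;\frac R{S_n},$$
*where $C$ depends only on $\eta$.*

*(ii) If $\sum\beta_k<\infty$, there is a maximal monotone $T$ with a zero for which $\{u^k\}$ does not converge weakly to a zero, although every $e^k$ vanishes.*

*Proof.* (i) Take $u=0$. Put
$$\ell_k=\frac{\beta_k}{1+\eta}\quad(0\le k<n),\qquad\ell_{-1}=\max_{0\le k<n}\ell_k,\qquad L_k=\sum_{i=-1}^k\ell_i,\qquad L=L_{n-1}.$$
Fix orthonormal vectors $g$ and $f_{-1}$. Once the rule has selected $u^k$, choose a unit vector $f_k$ orthogonal to $g,f_{-1},\dots,f_{k-1}$ and to $u^0,\dots,u^k$. Write
$$a_i=\sqrt{\ell_i}\,f_i,\qquad b^k=\sum_{i=-1}^ka_i,\qquad V_k=\operatorname{span}\{f_{-1},\dots,f_k\},$$
and let $b=b^{n-1}$ and $V=V_{n-1}$. Define a skew-adjoint map on $V$ by
$$Wv=\sum_{i,j}\operatorname{sign}(i-j)\langle a_j,v\rangle a_i.$$

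Let $T$ be the direct sum of three maximal monotone operators:

- the inverse of $v\mapsto Wv-b$ on $V$;
- the normal cone of $\{0\}$ on $\mathbb Rg$;
- the zero operator on the orthogonal complement of $V\oplus\mathbb Rg$.

Then $z=-b$ and $R=\sqrt L$.

Call $v\in V_k$ *available* if $\langle b^k,v\rangle=1$. For such $v$, we have $\|v\|^2\ge1/L_k\ge1/L$ and $Wv-b=P_{V_k}Wv-b^k$. The pair $(Wv-b,v)$ therefore does not depend on the later vectors $f_i$. We now solve (1.2) one component at a time, using the additivity of $\Phi_k$ over orthogonal components.

On the last component, take $v=w=0$. On $\mathbb Rg$, let $\xi=\langle u^k,g\rangle$, and take the point $0$ with residual $(\xi/\beta_k\pm\zeta)g$. Here $\zeta\ge0$ is chosen below, and the sign agrees with that of $\xi$. This residual has norm at least $\zeta$, and it contributes at least $-\beta_k^2\zeta^2$ to $\Phi_k$.

On $V$, note that $P_Vu^k=P_{V_{k-1}}u^k$. Since $W$ is skew-adjoint, there is $v\in V_k$ with
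$$P_{V_k}Wv+\ell_kv=P_Vu^k+b^k.$$
The $f_k$-coordinate of this equation shows that $v$ is available. Hence $w=P_Vu^k-(Wv-b)=\ell_kv$, and $\Phi_k(v,w)=0$. If $\|v\|^2\ge1/(\sigma^2L)$, we use this pair with $\zeta=0$.

Otherwise $L_k>\sigma^2L$. Put $\vartheta=\beta_k/\sigma^2-\ell_k$ and $\epsilon=\sqrt{\ell_{-1}/L}$, and consider the available vector
$$v'=v+\frac\vartheta{2L_k}\Big(\frac{a_k}{\ell_k}-\frac{a_{-1}}{\ell_{-1}}\Big).$$
Since $W(a_k/\ell_k-a_{-1}/\ell_{-1})=a_k+a_{-1}-2b^k$, the corresponding displacement is
$$w'=\ell_kv+\vartheta\frac{b^k}{L_k}-\frac{\vartheta(a_k+a_{-1})}{2L_k}.$$
The vector $b^k/L_k$ is the orthogonal projection of $v$ onto $\mathbb Rb^k$. Splitting $v$ accordingly gives
$$\Phi_k\big(v,\ \ell_kv+\vartheta b^k/L_k\big)=\beta_k^2(\sigma^{-2}-1)/L_k.$$
Moreover, $\|v\|\le C/\sqrt L$, $\|v'-v\|\le C\epsilon/\sqrt L$, and the last term of $w'$ has norm at most $C\beta_k\epsilon/\sqrt L$. Therefore
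$$\Phi_k(v',w')\ge\beta_k^2(\sigma^{-2}-1-C\epsilon)/L.$$
If the right side is positive, use $v'$ with $\zeta^2=(\sigma^{-2}-1-C\epsilon)/L$. If not, use $v$ with $\zeta=0$.

In every case, (1.2) holds by Lemma 2.3, and
$$\|v^k\|^2\ge\max\{1,\ \sigma^{-2}-C\epsilon\}/L.$$
Both bounds in (i) follow from $R=\sqrt L$ and $L=(S_n+\max_{k<n}\beta_k)/(1+\eta)$.

(ii) Run the construction for all $k$, with $\ell_k=\beta_k$, $\ell_{-1}=1$, $\zeta=0$ and the unperturbed vector $v$. Then every subproblem is solved exactly. Let $V$ be the closed span of the $f_i$. Since $\sum\ell_i<\infty$, the vector $b=\sum a_i$ exists and $W$ is a Hilbert–Schmidt operator.

The maps
$$v\mapsto Wv-b\qquad\text{and}\qquad v\mapsto Wv-b+(\langle b,v\rangle-1)b$$
are continuous and monotone on $V$, and they agree on all available vectors. They therefore define two maximal monotone operators $T$ that generate the same sequence $\{u^k\}$. The zeros of the first have $V$-component $-b$, and those of the second have $V$-component $-2b$. The sequence cannot converge weakly to a zero of both. ∎

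## 6. Conclusion

Under a fixed relative error criterion, a suitable correction step gives strong convergence without summable errors and without $\beta_k\to\infty$. For deterministic rules in infinite dimensions, the exact requirement is $\sum\beta_k=\infty$. Under (3.1), strong convergence can be combined with a residual of optimal order at every iteration. When $\sum\beta_k=\infty$ and $\beta_k/S_{k+1}\to0$, it can be combined with the sharp best-iterate constant $\sqrt{(1+\eta)/(1-\eta)}$. We have not determined the best constant for the last iterate, nor whether the growing memory of Algorithm 3.1 is necessary.
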